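# Ordinal Bounds for Lazy Best Responses in Well-Founded Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many lazy best responses are needed to reach a Nash equilibrium in a countable well-founded extensive game with perfect information. Such a response changes a strategy only along the play that it produces. Suppose that there are $n\ge2$ players and that player $i$ has at most $h_i\ge2$ payoff values, and let $E=1+\sum_i(h_i-2)$. We construct a game and an initial joint strategy from which at least $\omega^E$ steps are needed. The exponent is optimal: in every such game, of any rank, some path of fewer than $\omega^{E+1}$ steps leads from any given joint strategy to an equilibrium. For the upper bounds, choices that do not stabilize before a limit stage are reset to arbitrary fixed defaults. For two-player zero-sum games with $N\ge2$ outcomes the optimal exponent is $N-1$. For lazy better responses it is $1$, for any finite number of outcomes.

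## 1 Introduction

The existence of a Nash equilibrium does not tell us whether the players can reach one by improving their strategies one at a time. In finite extensive games with perfect information they can. Kukushkin [5] showed that every improvement path terminates if the strategies are updated *lazily*, that is, only at the nodes of the play that results from the update. Le Roux and Pauly [6, 7], whose terminology we use, proved that such a path has at most $(h-1)(l-1)$ steps. Here $l$ is the number of leaves and $h$ bounds the number of payoff values of each player. This bound applies to better and best responses alike.

Apt and Simon [1] extended the basic theory of finite games to *well-founded* games, in which a player may have infinitely many actions but every play is finite. They proved by transfinite induction on the rank of the tree that a well-founded game with finitely many outcomes has a subgame perfect equilibrium. They ended by asking how improvement dynamics relate to equilibria in these games.

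We answer this question for lazy updates and Nash equilibria in countable games with finitely many outcomes. An equilibrium can always be reached, but the path may have to be transfinite. One might expect its length to grow without bound with the rank. In fact it is bounded in terms of the number of payoff values alone.

Say that a class of games has *exponent* $e$ if both of the following hold:

- from some joint strategy of some game in the class, at least $\omega^e$ steps are needed to reach a Nash equilibrium;
- from every joint strategy of every game in the class, fewer than $\omega^{e+1}$ steps suffice.

With the conventions on limit stages given in Section 2, we obtain the following exponents.

| Lazy steps | Countable well-founded games | Exponent |
|---|---|---|
| best responses | $n\ge2$ players, at most $h_i\ge2$ payoff values for player $i$ | $1+\sum_i(h_i-2)$ |
| best responses | two-player zero-sum, at most $N\ge2$ outcomes | $N-1$ |
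| better responses | $n\ge2$ players, finitely many outcomes | $1$ |

In particular, the two zero-sum classes studied in [1] differ. Win or lose games have exponent 1, while for best responses chess-like games have exponent 2. The existence result of [1] also covers reverse well-ordered payoffs. For that larger class we show that best responses admit no countable bound at all.

The closest earlier work is that of Le Roux and Pauly, who introduced transfinite lazy improvement. They showed that, for finitely many players with win or lose objectives given by $\Delta^0_2$ sets, all lazy improvement sequences are countable. They also showed that sequences of every countable length occur in games on binary trees [6, Theorem 27 and Proposition 25]. The latter result exhibits one long sequence, whereas our lower bounds hold for *every* path to an equilibrium. We know of no earlier ordinal bounds of this kind. Related dynamics in finite games are studied in [3, 8]. A different transfinite process in well-founded games, the elimination of weakly dominated strategies, is treated in [2], which extends a bound of Ewerhart [4].

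Section 2 defines lazy paths. Section 3 constructs the games that give the lower bounds, and Section 4 proves the matching upper bound. Sections 5 and 6 deal with zero-sum games and with better responses.

## 2 Preliminaries on lazy paths

We use the notation of [1]. A **game** $G$ consists of players $1,\dots,n$, a rooted tree without infinite paths, a function $\mathit{turn}$ that assigns a player to each non-leaf node, and real payoff functions $p_i$ on the leaves. An **outcome** is the payoff vector of a leaf. The set of children of $v$ is $C(v)$, and the subgame rooted at $w$ is $G^w$. The **rank** of a one-node tree is 0. The rank of any other tree is the least ordinal greater than the ranks of the subtrees rooted at the children of its root. A game is **countable** if its tree is.

A **joint strategy** $s$ selects a child $s(x)$ of each non-leaf node $x$. Its restriction to $G^w$ is $s^w$. It determines a play $\mathit{play}(s)$, and we write $u_i(s)$ for the payoff of player $i$ at the end of this play.

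In all our games the payoffs are **reverse well-ordered**: every non-empty set of values of $p_i$ has a greatest element. So we can define
$$b_i(s):=\max_{t_i}u_i(t_i,s_{-i}),$$
where $t_i$ ranges over the strategies of player $i$. A joint strategy $s$ is a **Nash equilibrium** if $u_i(s)=b_i(s)$ for all $i$.

If $v$ is the root, $i=\mathit{turn}(v)$ and $w=s(v)$, then $u_j(s)=u_j(s^w)$ for all $j$, and
$$b_j(s)=b_j(s^w)\ \text{ for } j\ne i,\qquad b_i(s)=\max_{x\in C(v)}b_i(s^x).\tag{1}$$
It follows that a Nash equilibrium induces a Nash equilibrium in each subgame rooted on its play.

A **step** of player $i$ leads from $s$ to $t$ if $u_i(t)>u_i(s)$ and the two joint strategies differ only at nodes of player $i$ that lie on $\mathit{play}(t)$. So all steps are lazy. We say that the step **yields** $u_i(t)$. It is a **best response step** if it yields $b_i(s)$. Such a step exists whenever $u_i(s)<b_i(s)$, since it suffices to change $s$ along an optimal play.

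A **path** of length $\lambda$ is a sequence $(s[\alpha])_{\alpha\le\lambda}$ of joint strategies such that

- for each $\alpha<\lambda$ a step leads from $s[\alpha]$ to $s[\alpha+1]$;
- for each limit ordinal $\gamma\le\lambda$, if the choice at a node $x$ *stabilizes* before $\gamma$, meaning that it is constant on some interval $[\beta,\gamma)$ with $\beta<\gamma$, then $s[\gamma](x)$ is that constant value.

It is a **best response path** if all its steps are best response steps.

The lower bounds assume nothing about the choices that do not stabilize. Hence they also apply to the sequences of [6], in which $s[\gamma]$ is an accumulation point of the earlier joint strategies. For the upper bounds we let an arbitrary **default** child be prescribed at each non-leaf node, and require that choices which do not stabilize take their default values. The following example shows why some such convention is needed.

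**Example 1.** Player 1 selects one of the nodes $w_1,w_2,\dots$, at which player 2 chooses between the outcomes $(1,-1)$ and $(-1,1)$. Initially she chooses $(1,-1)$ everywhere. In a Nash equilibrium she has to choose $(-1,1)$ everywhere, and a step changes at most one of her choices. So at least $\omega$ steps are needed.

An equilibrium is reached at stage $\omega$ if player 1 tries the nodes in turn and player 2 corrects her choice each time. The choice at the root then has no accumulation point, but any default will do. If the root has uncountably many children, then no countable path reaches an equilibrium. ∎

We shall use two facts about ordinals. For $k\ge1$, a finite sum of ordinals below $\omega^k$ is below $\omega^k$, and a sum of $\omega$ such ordinals is at most $\omega^k$.

## 3 Lower bounds

A player who uses best responses cannot try an option while a more attractive one is available. We arrange that trying an option requires the refutation of infinitely many more attractive ones, and that its own refutation reveals infinitely many new ones. The construction combines centipede-like chains with the device, used for the games $G(i,\alpha)$ in [1], of placing all earlier games below a new root.

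Let $n\ge2$ and let $E\ge1$ be a countable ordinal. A **scale** of length $E$ consists of vectors $c^k\in(0,\infty)^n$ and players $j_k$, for $k<E$, such that for all $\ell<k$
$$c^k\le c^\ell\ \text{ coordinatewise}\qquad\text{and}\qquad c^k_{j_k}<c^\ell_{j_k}.$$
For each $k$ fix a player $j'_k\ne j_k$. Let $z(k,i)$ denote a leaf at which player $i$ gets $0$ and every other player $j$ gets $c^k_j$.

By induction on $k$ we define two families of games. All occurrences of subgames below are separate copies.

- For $1\le k\le E$, the root of $H(k,i)$ belongs to player $i$. Its children are the roots of the games $X(\ell,m,i)$, for all $\ell<k$ and all integers $m\ge1$.

- For $k<E$, the game $X(k,m,i)$ has a **spine** of nodes $g_1,\dots,g_M$, called **gates**, with $g_1$ as the root. The gates belong alternately to $j_k$ and $j'_k$, starting with $j_k$. We take $M=2m$ if $i=j_k$, and $M=2m-1$ otherwise. At each gate the player can *continue* or *exit*.
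  - Continuing leads to the next gate, or from $g_M$ to the **bottom leaf** $z(k,i)$.
  - Exiting at a gate of $j'_k$ leads to $z(k,j'_k)$.
  - Exiting at a gate of $j_k$ leads to $H(k,j_k)$ if $k\ge1$, and to $z(0,j_0)$ if $k=0$.

For $k\ge1$ the game $X(k,m,i)$ looks as follows, with the exits drawn downwards.
$$\begin{array}{ccccccccc}
g_1&\to&g_2&\to&g_3&\to\cdots\to&g_M&\to&z(k,i)\\
\downarrow&&\downarrow&&\downarrow&&\downarrow\\
H(k,j_k)&&z(k,j'_k)&&H(k,j_k)&&\vdots
\end{array}$$

We call $g_M$ the **last gate** of this game. Exactly $m$ gates of the spine belong to $j_k$, and the last gate does not belong to $i$. The **main gates** of $H(k,i)$ are the last gates of the games rooted at the children of its root. All these games are countable and well-founded, and their payoffs are reverse well-ordered.

**Lemma 2.** *Let $s$ be a joint strategy in $X(k,m,i)$. Then $b_j(s)\ge c^k_j$ for all $j\ne i$. If $s$ exits at the last gate, then also $b_i(s)\ge c^k_i$.*

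**Proof.** We show by induction on $k$ that if a player $j$ continues at all his gates, then either the play ends in the bottom leaf or he gets at least $c^k_j$.

A play that misses the bottom leaf exits the spine at a gate of some player $j'\ne j$. It then either ends in $z(k,j')$, where $j$ gets $c^k_j$, or passes to a game $X(\ell,m',j')$ with $\ell<k$. In the latter case $j$ gets at least $c^\ell_j\ge c^k_j$, by the induction hypothesis and because the bottom leaf $z(\ell,j')$ gives him $c^\ell_j$.

Both claims follow. The bottom leaf gives $c^k_j$ to each $j\ne i$, and player $i$ cannot reach it if $s$ exits at the last gate, which is not his. ∎

**Lemma 3.** *In every Nash equilibrium of $X(k,m,i)$ or $H(k,i)$ player $i$ gets $0$. Every Nash equilibrium of $H(k,i)$ continues at all main gates.*

**Proof.** We follow the inductive definition. An equilibrium of $H(k,i)$ induces one in the selected game $X(\ell,m,i)$, so it gives $0$ to player $i$. If it exited at a main gate, he could get a positive payoff by Lemma 2.

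Now take an equilibrium of $X(k,m,i)$. If its play ends in the bottom leaf, we are done. Otherwise the play exits the spine at a gate of some player $j$. This player gets $0$, either at the leaf $z(k,j)$ or in the induced equilibrium of $H(k,j)$. By Lemma 2 this is possible only if $j=i$. ∎

An **initial** joint strategy is one that exits at every gate. Fix a best response path in $H(E,1)$ that starts at an initial joint strategy. For later use we also admit **weak steps**, in which the player lazily changes to a best response without increasing his payoff.

For a gate $g$ let $\tau(g)$ be the first stage at which the choice at $g$ is to continue. If there is no such stage, put $\tau(g)=\infty$, which we regard as larger than all ordinals. By the condition on limit stages, $\tau(g)$ is either $\infty$ or a successor ordinal. In the second case $s[\tau(g)]$ results from a step of the owner of $g$, and $g$ lies on its play.

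**Lemma 4.**

*(i) Suppose that a gate $g'$ lies in the subtree reached by continuing at a gate $g$. Then $\tau(g)\le\tau(g')$. The inequality is strict if the two gates have different owners and $\tau(g')\ne\infty$.*

*(ii) Suppose that exiting at a gate $g$ leads to a copy of $H(k,j_k)$, and let $f$ be a main gate of this copy. Then $\tau(f)\le\tau(g)$.*

**Proof.** (i) We may assume $\tau(g')\ne\infty$. The play of $s[\tau(g')]$ passes through $g'$, so it continues at $g$. If the owners differ, then the step that produced $s[\tau(g')]$ did not change the choice at $g$. So that choice was already to continue at the preceding stage.

(ii) We may assume $\tau(g)\ne\infty$. Put $j=j_k$ and $s=s[\tau(g)]$. The play of $s$ reaches $g$ and continues there. If $g$ is the last gate of its spine, the play ends in a bottom leaf $z(k,i)$ with $i\ne j$. Otherwise, by (i), $s$ exits at the next gate, and the play ends in $z(k,j'_k)$. In both cases $u_j(s)=c^k_j$. Since $j$ has just moved to a best response, $b_j(s)=c^k_j$.

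The gate $f$ is the last gate of a game $X(\ell,m,j)$ with $\ell<k$. If $s$ exited at $f$, then player $j$ could follow the play up to $g$, exit, and select this game. By Lemma 2 he could get at least $c^\ell_j>c^k_j$ there, a contradiction. So $s$ continues at $f$. ∎

**Theorem 5.** *For every scale of length $E$, each best response path in $H(E,1)$ from an initial joint strategy to a Nash equilibrium has length at least $\omega^E$. This holds even if weak steps are allowed.*

**Proof.** We prove the following claim by induction on $k\ge1$.

*Claim.* If $\tau(g)\ge\beta$ for all gates $g$ in a copy of $H(k,i)$, then the supremum of $\tau$ over its main gates is at least $\beta+\omega^k$.

Consider the game $X(\ell,m,i)$ rooted at a child of the root, and let $f$ be its last gate. We may assume $\tau(f)\ne\infty$. By Lemma 4(i), $\tau$ then differs from $\infty$ on the whole spine. Let $f_1,\dots,f_m$ be the gates of $j_\ell$ on the spine, in their order. We show that
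$$\tau(f_{r+1})\ge\tau(f_r)+\omega^\ell\qquad\text{for }1\le r<m.\tag{2}$$

For $\ell=0$ this follows from Lemma 4(i), since a gate of another player lies between the two gates.

For $\ell\ge1$ consider the copy of $H(\ell,j_\ell)$ reached by exiting at $f_{r+1}$. By Lemma 4(i), $\tau$ is at least $\tau(f_r)$ on all its gates. By the induction hypothesis the supremum of $\tau$ over its main gates is at least $\tau(f_r)+\omega^\ell$. By Lemma 4(ii) this supremum is at most $\tau(f_{r+1})$. This proves (2).

Hence $\tau(f)\ge\tau(f_m)\ge\beta+\omega^\ell\cdot(m-1)$. Taking the supremum over $\ell<k$ and $m\ge1$ proves the claim.

If the path has length $\lambda$ and ends in a Nash equilibrium, then $\tau(f)\le\lambda$ for all main gates $f$ of $H(E,1)$, by Lemma 3. The claim with $\beta=0$ gives $\lambda\ge\omega^E$. ∎

**Corollary 6.**

*(i) Let $n\ge2$, let $h_1,\dots,h_n\ge2$ be integers, and let $E=1+\sum_i(h_i-2)$. There is a countable well-founded game in which each $p_i$ takes at most $h_i$ values, and a joint strategy from which no best response path shorter than $\omega^E$ reaches a Nash equilibrium.*

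*(ii) For every countable ordinal $\alpha\ge1$ there is a countable well-founded two-player game with reverse well-ordered payoffs, and a joint strategy from which no best response path shorter than $\omega^\alpha$ reaches a Nash equilibrium.*

**Proof.** (i) Start with $c^0=(h_1-1,\dots,h_n-1)$ and $j_0=1$. Repeatedly decrease some coordinate greater than 1 by one, and let $j_k$ be the coordinate decreased to obtain $c^k$. This ends with $c^{E-1}=(1,\dots,1)$ and gives a scale of length $E$. The payoffs of player $i$ lie in $\{0,\dots,h_i-1\}$.

(ii) Take a strictly decreasing sequence $(a_k)_{k<\alpha}$ of positive reals, and put $c^k=(a_k,1)$ and $j_k=1$. ∎

## 4 A matching upper bound

From now on all games are countable and have finitely many outcomes. Only the order of the payoffs matters, so we assume that $p_i$ takes its values in $\{0,\dots,h_i-1\}$, where $h_i\ge2$. When proving upper bounds we fix the defaults, and all paths use them.

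A direct induction on the rank would solve the subgames at the children of the root one after another. This can multiply the length by $\omega$ at each level of the tree. We avoid it by dovetailing, for which we need paths that can be interrupted.

Let $j$ be a player and $a\ge1$ an integer. A **$(j,a)$-refutation** from $s$ is a path that starts at $s$ and is divided into at most $\omega$ consecutive **blocks**, such that

- **(R1)** each block other than the first begins with a step of $j$ that raises his payoff from less than $a$ to at least $a$;
- **(R2)** its last element $t$ satisfies $b_j(t)<a$.

Each block is itself a path, and the first one may have length 0. If there are $\omega$ blocks, then $t$ is the limit stage that follows them. At the end of every block the payoff of $j$ is less than $a$.

A best response in a subgame need not be a best response in the whole game. To keep track of this we use vectors $c$ of integers with $0\le c_j\le h_j-1$. Informally, $c_j$ bounds what player $j$ can get outside the current subgame. Put
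$$\hat c_j:=\max(c_j,1),\qquad d(c):=\sum_j(h_j-1-\hat c_j).$$

A **$c$-path** is a best response path in which every step of each player $j$ yields at least $c_j$. Since steps increase the payoff, such a step yields at least $\hat c_j$. A $c$-path is **short** if its length is less than $\omega^{d(c)+1}$.

A **$c$-refutation of $j$** is a $(j,\hat c_j)$-refutation that is a $c$-path, has short blocks, and in which the steps in (R1) yield exactly $\hat c_j$. Its length is at most $\omega^{d(c)+1}$, and at the end of each of its blocks we have $b_j\le\hat c_j$.

We now describe three operations on paths. Suppose that the root $v$ is not a leaf. Let $i=\mathit{turn}(v)$, fix a joint strategy $s$, and put $w_0=s(v)$.

*Lifting.* Let $q$ be a joint strategy with $q(v)=w$. A path in $G^w$ that starts at $q^w$ becomes a path in $G$ if we keep all other choices as in $q$. Suppose that $b_i(q^x)\le B$ for all children $x\ne w$. By (1), a best response path lifts to a best response path if all steps of $i$ in it yield at least $B$. Likewise, a Nash equilibrium of $G^w$ becomes one of $G$ if it gives $i$ at least $B$.

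*Entering.* For each child $w\ne w_0$ fix a joint strategy $r(w)$ of $G^w$ that gives $i$ the payoff $b_i(s^w)$ and differs from $s^w$ only at nodes of $i$ on its own play. Take $r(w)=s^w$ if possible. Put $r(w_0)=s^{w_0}$.

Suppose that $w\ne w_0$ and $q^w=s^w$, and that either $q(v)=w$ or $u_i(q)<b_i(s^w)$. Then in at most one step from $q$, player $i$ can **enter** $w$. This means that he selects $w$ at the root and replaces $s^w$ by $r(w)$. The step is a best response step if $b_i(q)=b_i(s^w)$.

*Merging.* Let $U(a):=\{w_0\}\cup\{w\in C(v)\mid b_i(s^w)\ge a\}$.

**Lemma 7.** *Let $a\ge1$ and $w_0\in U\subseteq U(a)$. Suppose that for each $w\in U$ an $(i,a)$-refutation $\xi_w$ from $r(w)$ in $G^w$ is given. Then there is a path from $s$ in $G$, divided into at most $\omega$ blocks, with the following properties.*

*(i) It satisfies (R1) for $i$ and $a$. Each of its blocks is as long as a block of some $\xi_w$, possibly with one step added in front.*

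*(ii) Its last element $t$ agrees on $G^w$ with the last element of $\xi_w$ for $w\in U$, and with $s$ for the other children $w$. In particular, for $U=U(a)$ the path is an $(i,a)$-refutation.*

*(iii) If $b_i(s)\le a=\hat c_i$ and all $\xi_w$ are $c$-refutations of $i$, then it is a $c$-path with short blocks, and its steps in (R1) yield exactly $a$.*

**Proof.** There are countably many blocks in all. List them in a sequence of length at most $\omega$ that begins with the first block of $\xi_{w_0}$ and preserves the order within each $\xi_w$. Execute them in this order, as follows.

Before the first block of $\xi_w$ with $w\ne w_0$, player $i$ enters $w$. A later block of $\xi_w$ begins with a step of $i$, and we let him select $w$ at the root as part of this step. Everything else is lifted. At the end of each block the payoff of $i$ is less than $a$, and the next block begins by giving him at least $a$. So these are indeed steps, and (i) holds.

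If there are infinitely many blocks, consider the final limit stage. When $\xi_w$ has finitely many blocks, the choices in $G^w$ are eventually those of its last element. Otherwise the blocks of $\xi_w$ occur cofinally. Then a choice in $G^w$ stabilizes in the new path exactly when it stabilizes in $\xi_w$, and with the same value. Since the defaults are the same, (ii) follows.

Under the assumptions of (iii), at the end of every block $b_i$ is at most $a$ in each subgame rooted at a child of $v$. The step that opens the next block yields exactly $a$, so it is a best response step. The remaining steps are best response steps by lifting, with $B=a$. ∎

The next lemma carries the induction. Its alternative (a) describes what happens when a player is about to prefer an option outside the subgame.

**Lemma 8.** *For every vector $c$ and every joint strategy $s$ at least one of the following holds.*

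*(a) There is a $c$-refutation from $s$ of some player $j$ with $c_j\ge1$.*

*(b) A $c$-path of length less than $\omega^{d(c)+2}$ leads from $s$ to a Nash equilibrium $t$ with $u_j(t)\ge c_j$ for all $j$. Moreover, for each $j$ with $u_j(t)=0$ there is a $c$-refutation of $j$ from $s$.*

**Proof.** We use induction on $d(c)$ and, for fixed $c$, on the rank of the tree. Two observations will be used repeatedly.

- A short $c$-path whose last element satisfies $b_j<\hat c_j$ is a $c$-refutation of $j$ with one block.
- A short $c$-path can be put in front of a $c$-refutation, as part of its first block, and in front of the path in (b).

If the tree has one node, the path of length 0 establishes (a) when $p_j<c_j$ for some $j$, and (b) otherwise. So let $v$ be a non-leaf root, and put $i=\mathit{turn}(v)$ and $a=\hat c_i$.

*Step 1: we may assume $b_i(s)\le a$.*

Suppose that $b_i(s)>a$. Let $c'$ be $c$ with the $i$th coordinate replaced by $a+1$. Then $d(c')=d(c)-1$, so the lemma holds for $c'$. The path that it provides in either alternative has length less than $\omega^{d(c')+2}=\omega^{d(c)+1}$. So it is a short $c$-path.

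If it is the path from (b), then by the first observation (b) holds for $c$ as well. If it is a $c'$-refutation of a player $j\ne i$ with $c_j\ge1$, then (a) holds for $c$. In the remaining case it ends in a joint strategy with $b_i\le a$. By the second observation we may replace $s$ by that joint strategy.

*Step 2: the children of the root.*

Assume $b_i(s)\le a$, and use the notation $w_0$, $r(w)$ and $U(a)$ introduced above. Call $w\in U(a)$ *refutable* if there is a $c$-refutation of $i$ from $r(w)$ in $G^w$. Call it *accessible* if a short $c$-path leads from $s$ to some $q$ such that $q(v)=w$, $q^w=r(w)$ and $b_i(q^x)\le a$ for all children $x\ne w$.

The node $w_0$ is accessible. If $w_0$ is refutable, then every $w\in U(a)$ is accessible. Indeed, after the first block of the refutation in $G^{w_0}$ we have $u_i<a$ and $b_i\le a$. So for $w\ne w_0$, entering $w$ is a best response step.

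If $w$ is accessible, then every $c$-path from $r(w)$ lifts to a $c$-path from the corresponding $q$. By (1) and the second observation we get:

> (∗) If $w$ is accessible and $j\ne i$, then a $c$-refutation of $j$ from $r(w)$ in $G^w$ gives one from $s$ in $G$.

*Case 1: some $w\in U(a)$ is not refutable.*

We can choose such a $w$ that is accessible, by taking $w_0$ if it is not refutable. Apply the induction hypothesis to $G^w$ and $r(w)$.

If (a) holds there, it holds for a player $j\ne i$, and (∗) gives (a) in $G$.

If (b) holds there, with the equilibrium $t$, then $u_i(t)\ne0$ because $w$ is not refutable. So $u_i(t)\ge a$. Hence the path lifts to one that ends in a Nash equilibrium of $G$. The required refutations exist by (∗), so (b) holds in $G$.

*Case 2: every $w\in U(a)$ is refutable.*

All these nodes are then accessible, and Lemma 7 gives a $c$-refutation of $i$ from $s$. If $c_i\ge1$, this is (a). So assume $c_i=0$, and hence $a=1$.

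Choose $w\in U(1)\setminus\{w_0\}$ if this set is non-empty, and let $w=w_0$ otherwise. Apply the induction hypothesis to $G^w$ and $r(w)$. If (a) holds there, it holds for a player $j\ne i$, because $c_i=0$. We then conclude by (∗).

Suppose that (b) holds there. If $w\ne w_0$, apply Lemma 7 to $U=U(1)\setminus\{w\}$. This takes at most $\omega^{d(c)+1}$ steps, leaves $G^w$ untouched, and makes $b_i=0$ in the subgames at all other children. Player $i$ can then enter $w$, with at most one best response step. If $w=w_0$, then $b_i=0$ at all other children from the start.

In both situations we now lift the path given by (b), with $B=0$. It ends in a Nash equilibrium of $G$, and the total length is less than $\omega^{d(c)+2}$. The refutations required for the players $j\ne i$ exist by (∗), and that of $i$ was obtained above. So (b) holds in $G$. ∎

**Theorem 9.** *Consider a countable well-founded game in which each $p_i$ takes at most $h_i\ge2$ values, and let $E=1+\sum_i(h_i-2)$. For any defaults, a best response path of length less than $\omega^{E+1}$ leads from any given joint strategy to a Nash equilibrium.*

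**Proof.** Apply Lemma 8 with $c=(0,\dots,0)$. Alternative (a) is impossible, and $d(c)=E-1$. ∎

Together with Corollary 6(i), this gives the first row of the table.

## 5 Zero-sum games

For a two-player zero-sum game with $N$ outcomes, Theorem 9 gives the exponent $2N-3$ as an upper bound. The true exponent is about half of this.

**Theorem 10.** *Let $N\ge2$.*

*(i) There is a countable well-founded two-player zero-sum game with $N$ outcomes, and a joint strategy from which no best response path shorter than $\omega^{N-1}$ reaches a Nash equilibrium.*

*(ii) In every countable well-founded two-player zero-sum game with at most $N$ outcomes, for any defaults, a best response path of length less than $\omega^N$ leads from any given joint strategy to a Nash equilibrium.*

**Proof.** (i) Take the scale $c^k=(N-1-k,\,1)$, $j_k=1$, for $k<N-1$. The outcomes of $H(N-1,1)$ are $(0,1)$ and $(x,0)$ for $x=1,\dots,N-1$. Replace $p_2$ by $-p_1$. This preserves all strict preferences of player 2.

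So each best response in the new game is a best response in the old one, and the same holds for Nash equilibria. A best response path in the new game is therefore one in the old game, possibly with weak steps. Theorem 5 applies.

(ii) Relabel the payoffs so that $p_1\in\{0,\dots,N-1\}$ and $p_2=N-1-p_1$. By [1, Section 3], every well-founded game with finitely many outcomes has a subgame perfect equilibrium. Let $\mathit{val}_j(G)$ be the payoff of $j$ in such an equilibrium.

Since the game is constant-sum, the equilibrium strategy of $j$ guarantees him this payoff. So $b_j(s)\ge\mathit{val}_j(G)$ for all $s$, and every Nash equilibrium gives him exactly $\mathit{val}_j(G)$. Also, the value for the player who moves at the root is the maximum of his values in the subgames at its children.

*Claim.* If $\mathit{val}_j(G)<a\le N-1$, then from any joint strategy a best response path of length at most $\omega^{N-1}$ leads to one with $b_j<a$. All steps of $j$ in this path yield at least $a$.

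To see this, let $j'$ be the other player, and put $c_j=a$ and $c_{j'}=N-a$. Both numbers lie between $1$ and $N-1$, and $d(c)=N-2$. Alternative (b) of Lemma 8 is impossible, because the payoffs add up to $N-1$. Alternative (a) is impossible for $j'$, because $b_{j'}\ge\mathit{val}_{j'}(G)\ge N-a$ always holds. So there is a $c$-refutation of $j$, which proves the claim.

We now use induction on the rank, the case of one node being trivial. Let $i$ move at the root and put $y=\mathit{val}_i(G)$. By the claim we reach $b_i\le y$ in at most $\omega^{N-1}$ steps. If $y=N-1$, no steps are needed for this.

Let $w$ be the child now selected at the root. If $\mathit{val}_i(G^w)<y$, apply the claim to $G^w$ with $a=y$, and lift the path with $B=y$. The payoff of $i$ is then less than $y$. So he can enter a child of value $y$ by a best response step.

In either case the selected child now has value $y$ for $i$, and $b_i\le y$ at all other children. The induction hypothesis gives a best response path in the selected subgame, of length less than $\omega^N$, that ends in a Nash equilibrium. All steps of $i$ in it yield at least $y$, and the equilibrium gives him $y$. So both the path and the equilibrium lift to $G$. The total length is less than $\omega^N$. ∎

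**Example 11.** For $N=3$ the game in (i) is chess-like, once the payoffs $2,1,0$ of player 1 are read as a win, a draw and a loss. Player 2 has a winning strategy, namely to continue at all her gates. Continuing on a spine with $k=0$ is an attempt by player 1 to win, and continuing on a spine with $k=1$ is an attempt to draw.

An attempt to draw is not a best response as long as an unrefuted attempt to win is available. Whenever player 2 refutes an attempt to draw before the end of a spine, she opens a new copy of $H(1,1)$, with infinitely many fresh attempts to win. As the spines are arbitrarily long, at least $\omega^2$ steps are needed. ∎

## 6 Better responses

The large exponents are caused by the requirement that the steps be best responses. Without it the number of outcomes no longer affects the exponent.

**Theorem 12.** *In every countable well-founded game with finitely many outcomes, for any defaults, a path of length less than $\omega^2$ leads from any given joint strategy to a Nash equilibrium.*

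**Proof.** We prove a stronger statement by induction on the rank. From every $s$ a path of length less than $\omega^2$ leads to a Nash equilibrium $t$ such that, for every player $j$ and every integer $a>u_j(t)$, there is a $(j,a)$-refutation from $s$ with finite blocks. This is trivial for a one-node tree.

For the inductive step we use the notation $v$, $i$, $w_0$, $r(w)$ and $U(a)$ of Section 4. For each child $w$, let $t(w)$ be the equilibrium of $G^w$ that the induction hypothesis provides for $r(w)$. Put $y_w=u_i(t(w))$. Let $\theta\ge0$ be the least integer such that
$$y_w\le\theta\quad\text{for all }w\in U(\theta+1).\tag{3}$$

If $y_{w_0}=\theta$, put $w^*=w_0$. Otherwise $y_{w_0}<\theta$, and by the minimality of $\theta$ we can choose $w^*\in U(\theta)$ with $y_{w^*}\ge\theta$. In that case $w^*\ne w_0$ and $y_{w_0}<b_i(s^{w^*})$. Put $y=y_{w^*}$, so that $y\ge\theta\ge y_{w_0}$.

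*The path.* First follow the path to $t(w_0)$. If $w^*\ne w_0$, then enter $w^*$ and follow the path to $t(w^*)$. Let $W$ be the set of children $w\notin\{w_0,w^*\}$ with $b_i(s^w)>y$. If $W$ is empty, we have reached a Nash equilibrium.

Otherwise pick $w'\in W$. By (3), each $w\in W$ satisfies $y_w\le y$, and so has an $(i,y+1)$-refutation from $r(w)$ with finite blocks. Apply Lemma 7 at the current joint strategy. Use these refutations for $w\in W\setminus\{w'\}$, and the refutation of length 0 in the currently selected subgame $G^{w^*}$. After at most $\omega$ steps we have $b_i\le y$ at all children other than $w'$, and the choices in $G^{w^*}$ are still those of $t(w^*)$.

Now enter $w'$ and follow the path to $t(w')$. If $y_{w'}=y$, this is a Nash equilibrium of $G$. If $y_{w'}<y$, then one more step, in which $i$ selects $w^*$ at the root, produces one.

The total length is less than $\omega^2$. The final equilibrium $t$ gives $y$ to player $i$. It selects a child $w\in\{w^*,w'\}$ and agrees with $t(w)$ on $G^w$.

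*The refutations.* Let $a>y$. Then $U(a)\subseteq U(\theta+1)$, so $y_x<a$ for all $x\in U(a)$ by (3). The induction hypothesis and Lemma 7 give an $(i,a)$-refutation from $s$ with finite blocks.

Finally, let $j\ne i$ and $a>u_j(t)$. There is a $(j,a)$-refutation from $r(w)$ in $G^w$ with finite blocks. By (1), it suffices to reach from $s$, in finitely many steps, a joint strategy that selects $w$ and agrees with $r(w)$ on $G^w$.

For $w=w_0$ nothing has to be done. Otherwise $y_{w_0}<b_i(s^w)$, so there is an $(i,b_i(s^w))$-refutation from $r(w_0)$ with finite blocks. After its first block player $i$ can enter $w$. ∎

Example 1 shows that $\omega$ steps can be necessary, so the exponent for better responses is 1.

## 7 Conclusions

For countable well-founded games with finitely many outcomes, the existence of Nash equilibria established in [1] can be strengthened to their reachability by lazy best responses. We determined the power of $\omega$ that this requires, both in general and for two-player zero-sum games. The bounds do not involve the rank of the tree.

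Our results fix the exponent only. We did not determine the exact supremum of the shortest path lengths, which in the general case lies between $\omega^E$ and $\omega^{E+1}$. The upper bounds assert that a suitable path exists, and their proofs use knowledge of the whole game to choose it. It would be interesting to know whether a simple rule for selecting the steps achieves the same exponent.

Another question concerns reverse well-ordered payoffs with infinitely many values. Corollary 6(ii) excludes a uniform countable bound for them, but there may be a bound that depends only on the order types of the payoff sets.
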